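# Optimal Accuracy Guarantees for Crowdsourcing Classification Tasks with Unequal Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide a budget $B$ among $K$ binary classification tasks whose costs are known and unequal, and whose difficulty is unknown. Tran-Thanh *et al.* stated an error bound of the form $K/2-\Omega(\sqrt B)$ for this problem. We determine the best guarantee of this kind. The benchmark is the optimal allocation that is told the difficulty of the hardest task. If all responses must be ordered at once, one allocation recovers the benchmark's improvement over $K/2$ up to a factor $(1+o(1))\sqrt{2\ln K/\ln\ln K}$, and this factor is optimal, including its constant. The earlier CrowdBudget algorithm can lose a factor $\Omega(K)$. Matching the benchmark's error within a factor $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\ln K)$ times its budget. With a second round of orders, both penalties disappear: for all costs, the benchmark is attained with leading constant arbitrarily close to one, up to an additive constant.

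**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Budget Allocation, Unequal Costs, Lower Bounds

## 1. INTRODUCTION

A requester who buys labels from a crowd usually orders several per task and takes a vote. Some tasks cost more than others, and many platforms ask for the number of labels before any has been seen. The best order depends on how reliable the crowd is. A weak crowd should be concentrated on the cheap tasks, where it can settle something. A strong crowd should be spread over the expensive tasks as well. The requester typically does not know which case applies.

Tran-Thanh, Venanzi, Rogers and Jennings [14] formalised this problem. Their algorithm, CrowdBudget, orders about $B/(c_k^2\sum_j 1/c_j)$ responses for a task of cost $c_k$. Their main theorem states that, with probability $(1-\beta)^K$, its error is at most

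$$\max\Big\{0,\ \frac K2-d_{\min}\sqrt{\frac{2B}{\ln(2/\beta)}\sum_j\frac1{c_j}}\Big\},\tag{1}$$

where every response is correct with probability at least $\frac12+d_{\min}$. Random guessing makes $K/2$ errors on average, so the subtracted term measures what the budget buys.

Bound (1) is not valid as stated, because it lets one cheap task compensate for errors on all the others (see Section 5). We ask how much can really be subtracted from $K/2$ by an algorithm that, like CrowdBudget, does not know $d_{\min}$. Our contributions are as follows.

- We give an allocation that is within a factor $(1+o(1))\sqrt{2\ln K/\ln\ln K}$ of the best subtracted term, for all values of $d_{\min}$ at once. We prove a matching lower bound and derive an explicit replacement for (1).
- We give a closed-form allocation whose error is within $1+\varepsilon$ of the informed optimum, using $O(\varepsilon^{-1}\ln K)$ times the budget. This order is also optimal. When dearer tasks are harder, the comparison holds against an optimum that knows the difficulty of every task.
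- We give a two-round algorithm whose loss against the informed optimum has no factor depending on $K$ or on the costs, and whose leading constant is arbitrarily close to one.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithms and their guarantees. Section 5 compares them with earlier allocations, and Section 6 concludes. All proofs are in the appendix.

## 2. RELATED WORK

The closest work is [14], whose model we use. Sameki *et al.* [11] observed that majority voting has diminishing returns and used this to compute optimal allocations greedily when the accuracies are known. Our two-round algorithm uses such greedy allocations as candidates, together with Dantzig's knapsack bound [4].

The strongest later guarantees come from thresholding bandits [9]. The algorithm of Tao *et al.* [13] is within a constant factor of the error of an informed strategy with a constant fraction of the budget. Ouhamma *et al.* [10] come within a factor 4 of the error exponent of the informed static allocation. These algorithms adapt to each task's difficulty, which ours do not. However, they assume equal costs and observe every response before ordering the next. Their bounds also carry multiplicative factors that make them uninformative when the error is close to $K/2$.

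Karger *et al.* [7] and Khetan and Oh [8] exploit worker identities, again with equal costs. Bayesian methods [3, 15] take a prior on the difficulties as an input. Unequal sampling costs have been studied for fixed-confidence identification [6], where there is no budget limit.

Several of our techniques have well-known precedents. Covering an unknown parameter with a geometric family of solutions is standard in simultaneous optimisation [5]. Harmonic shares and multi-scale lower bounds appear in best-arm identification [1, 2]. Choosing sample sizes from a pilot round goes back to Stein [12]. To our knowledge, the optimal penalties found here, and their removal in two rounds, are new.

## 3. MODEL DESCRIPTION

Task $k\in\{1,\dots,K\}$ has an unknown label $t_k\in\{0,1\}$ and a known cost $c_k>0$ per response. We number the tasks so that $c_1\le\dots\le c_K$. Responses are anonymous and independent. A response to task $k$ is correct with probability $(1+x_k)/2$, where the *margin* $x_k\in(0,1]$ is unknown. We write $x_{\min}=\min_kx_k=2d_{\min}$.

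An *allocation* is a vector of integers $n_k\ge0$ with $\sum_kc_kn_k\le B$. A *one-round* strategy chooses an allocation, possibly at random, before seeing any response. A *two-round* strategy may place a second order after seeing the results of the first. A *sequential* strategy may order responses one at a time. No strategy may ever exceed its budget.

Let $\Delta$ be the number of wrongly labelled tasks. The *gain* of a strategy is $K-2\mathbb E[\Delta]$, so that

$$\mathbb E[\Delta]=\frac K2-\frac{\text{gain}}2 .$$

Let $(1-g(n,x))/2$ be the error probability of a majority of $n$ responses of margin $x$, with ties broken by a fair coin. Under majority voting, an allocation has gain $\sum_kg(n_k,x_k)$.

**Definition 3.1 (Informed optimum).** For a vector of margins $\mathbf x$, let

$$G^*(B,\mathbf x)=\max_{\sum_kc_kn_k\le B}\ \sum_kg(n_k,x_k),\qquad \Delta^*(B,\mathbf x)=\frac{K-G^*(B,\mathbf x)}2 .$$

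A scalar in place of $\mathbf x$ means that all margins take that value.

When the margins are fixed and the labels are independent fair coins, the majority is a most probable label. So no other fusion rule helps in the worst case over labels. Since $g$ increases with $x$, the value $\Delta^*(B,x_{\min})$ is exactly the best error bound in terms of $d_{\min}$ that a one-round strategy can have, even if it knows $d_{\min}$.

## 4. BUDGET-LIMITED TASK ALLOCATION

We describe three algorithms in Section 4.1 and state their guarantees in Section 4.2. None of them is told anything about the margins, and all of them label by majority.

### 4.1 The Algorithms

**RankBudget** (one round, parameter $0<\varepsilon\le1$). Set

$$h_k=1+\Big\lfloor\frac\varepsilon2\min\{k-1,K-k\}\Big\rfloor,\qquad \alpha=\sum_k\frac1{h_k},\qquad n_k=\Big\lfloor\frac B{\alpha h_kc_k}\Big\rfloor .$$

The money offered to a task depends only on the rank of its cost.

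**LadderBudget** (one round). Let $\Lambda=\ln\max\{K,16\}$ and

$$T=\Lambda^2,\quad \ell=\lceil\log_2T\rceil+2,\quad \eta=\ell^{-2},\quad r=\sqrt{\Lambda/\ln\Lambda},\quad L=1+\lfloor\log_r(K\Lambda)\rfloor,\quad p=\frac{1-1/\ell}L .$$

Let $\varphi(y)=\Pr(|Z|\le y)$ for a standard normal $Z$. For $x>0$, let $\Gamma(x)$ be the maximum of $\sum_k\varphi(x\sqrt{n_k})$ over allocations whose nonzero entries are all at least $T$.

If $c_1>\eta B$, order one response for task 1, if it is affordable, and stop. Otherwise place the sum of the following orders.

1. Order $\lfloor\eta B/c_1\rfloor$ responses for task 1.
2. For each $\nu\in\{1,2,4,\dots\}$ with $\nu<T$, order $\nu$ responses each for as many of the cheapest tasks as $\eta B$ pays for.
3. For each integer $i\ge0$ with $r^i/\Lambda<\sup\Gamma$, find $\xi_i$ with $\Gamma(\xi_i)=r^i/\Lambda$ and an allocation $v^i$ attaining this value. Order $\lfloor pv^i_k\rfloor$ responses for each task $k$.

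Steps 1 and 2 cost at most $B/\ell$. Step 3 has at most $L$ indices, so the total cost is at most $B$.

**AuditBudget** (two rounds, parameter $0<\varepsilon\le1/8$). This algorithm prepares allocations for many guesses of the margin, and uses the first round to check them.

Put $B'=B/(1+\varepsilon)$ and $w_i=\binom{2i}i4^{-i}$. For a guess $\xi\in(0,1)$, split the responses to task $k$ into *items*. Item 0 is the first response and has price $c_k$. Item $i\ge1$ is the next pair of responses and has price $2c_k$. Item $i$ has value $\xi w_i(1-\xi^2)^i$.

The *greedy allocation* takes items in decreasing order of value per price, and stops at the first item that does not fit within $B'$. If it takes $m_k$ items of task $k$, then $n_k=\max\{0,2m_k-1\}$. We associate with it

$$P=\{k:m_k\xi^2>\varepsilon\},\qquad A=\sum_{k\in P}g(n_k,\xi),\qquad F=|P|-A .\tag{2}$$

Write $M(G)=\min\{G,K-G\}$. Let $R=\lceil\varepsilon^{-2}\rceil$ and $G_0=C_0\varepsilon^{-8}$, where $C_0$ is a large absolute constant. Define $M_i=M(G_i)$ and $G_{i+1}=G_i+\varepsilon M_i$, for as long as $G_i\le K-G_0$ and $G_i<G^*(B',1)$. For each such $i$, *candidate $i$* is the greedy allocation for the guess $\xi_i$ that solves $G^*(B',\xi_i)=G_i$.

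*Round 1.* Audit the candidates independently, each with its own quantities (2). If $P$ is empty, accept the candidate. Otherwise:

1. Set $s=\min\{A,K-G_i\}$ and $q=\sqrt{M_i}/s$.
2. For each $k\in P$, draw an independent Poisson$(q)$ number of checks. A check compares the majority of $n_k$ fresh responses with the majority of $2(R+1)m_k-1$ further responses.
3. If these checks would cost more than eight times their expected total cost, reject the candidate without ordering them.
4. Otherwise order them, and let $Y$ be the number of checks whose two majorities disagree. Accept if $2Y/q\le F+3\varepsilon s$.

*Round 2.* Order the accepted candidate of largest index, and label the tasks from these new responses. If no candidate was accepted, guess.

The tasks outside $P$ are never checked, and their margins may be too small to measure within the budget. The analysis shows that checking $P$ is enough.

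### 4.2 Performance Analysis

All implied constants are absolute. Each $o(1)$ tends to zero as $K\to\infty$, uniformly in the costs, the budget and the margins. We first determine how much extra budget one round needs in order to match the informed optimum.

**THEOREM 1 (MAIN RESULT 1).** *(a) RankBudget has $\alpha\le2+4(1+\ln K)/\varepsilon$. Let $\mathbf x'$ be any non-increasing vector of margins with $x'_k\le x_k$, and let $\Delta^*=\Delta^*(B/\alpha,\mathbf x')$. Then*

$$\mathbb E[\Delta]\le\Delta^*+\varepsilon\min\{\Delta^*,\ K/2-\Delta^*\}.$$

*(b) Fix $\varepsilon\le1/20$. For all large $K$ there are costs with the following property. If a one-round strategy with budget $\alpha'B$ has $\mathbb E[\Delta]\le(1+\varepsilon)\Delta^*(B,x_{\min})+K^{1/3}$ on every instance, then $\alpha'=\Omega(\varepsilon^{-1}\ln K)$.*

One may always take $x'_k=x_{\min}$. If dearer tasks are harder, as in the experiments of [14], one may take $\mathbf x'=\mathbf x$.

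We next compare at equal budgets, which is the question behind (1). Let

$$\rho_K=\sqrt{\frac{2\ln K}{\ln\ln K}} .$$

**THEOREM 2 (MAIN RESULT 2).** *(a) On every instance, LadderBudget satisfies*

$$\mathbb E[\Delta]\le\frac K2-\frac{K/2-\Delta^*(B,x_{\min})}{(1+o(1))\,\rho_K}.$$

*(b) There are costs with $\sum_kc_k\le B$ for which every one-round strategy has an instance with*

$$\mathbb E[\Delta]\ge\frac K2-\frac{K/2-\Delta^*(B,x_{\min})}{(1-o(1))\,\rho_K}.$$

Under the budget assumption of [14], this gives an explicit replacement for (1).

**COROLLARY 3.** *Suppose $B\ge\sum_kc_k$, and let*

$$\Psi=\min_{0\le j\le K}\Big\{j+2d_{\min}\sqrt{B\sum_{k>j}1/c_k}\Big\}.$$

*LadderBudget has $\mathbb E[\Delta]\le K/2-\Psi/((10+o(1))\rho_K)$. With probability at least $1-\beta$, its error exceeds this bound by at most $\sqrt{K\ln(1/\beta)/2}$. No strategy, even a sequential one that knows $d_{\min}$, can guarantee an expected error below $K/2-\Psi/2$.*

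Bound (1) corresponds to keeping only the term $j=0$. The other terms express the fact that each of the $j$ cheapest tasks can be got right only once.

The factors $\ln K$ and $\rho_K$ cannot be avoided in one round. A second round removes both.

**THEOREM 4 (MAIN RESULT 3).** *AuditBudget spends at most $B$. With $\Delta^*=\Delta^*(B/(1+\varepsilon),x_{\min})$, it satisfies on every instance*

$$\mathbb E[\Delta]\le\Delta^*+O(\varepsilon)\min\{\Delta^*,\ K/2-\Delta^*\}+O(\varepsilon^{-8}).$$

*Its gain is at least $(1-O(\varepsilon))G^*(B,x_{\min})-O(\varepsilon^{-8})$. Moreover, some two-round strategy has gain $\Omega(G^*(B,x_{\min}))$ on every instance, and so has $\mathbb E[\Delta]\le K/2-\Omega(\Psi)$ when $B\ge\sum_kc_k$.*

Thus, up to the $\varepsilon$ terms, AuditBudget matches every valid one-round bound in terms of $d_{\min}$, including the exponential bound of [14]. By Corollary 3, the order $\Psi$ is optimal even among sequential strategies.

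Finally, using a one-round benchmark gives away only a constant factor in the budget.

**PROPOSITION 5.** *Every sequential strategy with budget $B$, even one that knows $\mathbf x$, has expected error at least $\Delta^*(14B,\mathbf x)$ for some labels.*

## 5. ANALYTICAL EVALUATION

We report no experiments. Instead we evaluate the two deterministic allocations of [14] on explicit instances, using the bounds (4) from the appendix.

*CrowdBudget.* Take $c_1=K^{-4}$, $c_2=\dots=c_K=1$ and $B=K^3$, with all margins equal to $1/K$. Since $\sum_j1/c_j>B$, CrowdBudget orders at most one response for each task $k\ge2$. Its gain is at most 2, so its expected error is at least $K/2-1$. Ordering $K^2$ responses per task is affordable and has gain at least $K/\sqrt3$. CrowdBudget therefore loses a factor $\Omega(K)$, where LadderBudget loses at most $(1+o(1))\rho_K$.

For large $K$ and $\beta=K^{-2}$, bound (1) promises no errors on this instance with probability tending to one. The discrepancy arises in Equation 13 of [14], which moves a maximum with zero outside a sum.

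*Uniform.* Take $c_K=B/2$ and a common margin $x$, and let the other costs be so small that $\lceil x^{-2}\rceil$ responses to each of those tasks are affordable. The uniform allocation orders at most two responses per task and has gain at most $Kx$, while $G^*\ge(K-1)/\sqrt3$. The ratio is unbounded as $x\to0$.

## 6. CONCLUSIONS AND FUTURE WORK

With unequal costs, not knowing the margin costs a one-round allocation a factor $(1+o(1))\rho_K$ in gain, or $\Theta(\varepsilon^{-1}\ln K)$ in budget. Two rounds remove both penalties.

These penalties are worst cases over the costs, and the $o(1)$ in Theorem 2 decays slowly. We have not optimised running times or the term $\varepsilon^{-8}$. It remains open to find the best additive term for two rounds, and to attain leading constant one against informed sequential strategies for arbitrary costs.

## APPENDIX: PROOFS

We use the standard estimates $1/(2\sqrt m)\le w_m\le1/\sqrt{\pi m}$ for $m\ge1$. In lower bounds the labels are independent fair coins. Majority voting is then optimal, and some fixed labelling is at least as bad as the average.

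**Lemma 6.** *Let $n\ge1$, $m=\lceil n/2\rceil$ and $z=1-x^2$. Then*

$$g(n,x)=x\sum_{i<m}w_iz^i=2mw_m\int_0^x(1-u^2)^{m-1}du,\tag{3}$$

$$\frac{\min\{1,x\sqrt{n+1}\}}{\sqrt3}\le g(n,x)\le\min\Big\{1,\ x\sqrt n,\ x\sqrt{2(n+1)/\pi}\Big\}.\tag{4}$$

*For all integers $n,t\ge0$,*

$$1-g(n+2t,x)\le z^t\,(1-g(n,x)).\tag{5}$$

*Also, $g(n,x)/\varphi(x\sqrt n)\to1$ as $n\to\infty$, uniformly in $x\in(0,1]$.*

**Proof.** With a uniform label, any choice at a tie is as good as a coin. So one more response changes the error probability only if the vote is currently tied, and it then contributes $x$ to the gain. A tie after $2i$ responses has probability $w_iz^i$, which gives the sum in (3).

The derivative of $xz^i$ is $(2i+1)z^i-2iz^{i-1}$, and $(2i+1)w_i=(2i+2)w_{i+1}$. So the derivative of the sum telescopes:

$$\partial_xg(n,x)=(2m-1)w_{m-1}z^{m-1}=2mw_mz^{m-1}.\tag{6}$$

This gives the integral. In particular, $g$ is non-decreasing in both arguments and concave in $x$.

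The upper bounds in (4) follow from $g\le2mw_mx$ and the estimate for $w_m$, together with $g(1,x)=x$. For the lower bound, note that $g(n,1)=1$. Hence $g(n,x)=\Pr(|W|\le x)$, where $W$ has density proportional to $(1-u^2)^{m-1}$ on $[-1,1]$. This law is unimodal at 0 and has second moment $\tau^2=1/(2m+1)$. Gauss's inequality states that $\Pr(|W|\le x)\ge x/(\sqrt3\tau)$ for $x\le\tau$, which proves the bound.

Since $x\sum_{i\ge0}w_iz^i=1$, we have $1-g=x\sum_{i\ge m}w_iz^i$. As $w_i$ decreases, (5) follows.

Finally, substitute $u=v/\sqrt n$ in (3). The integrand $(1-v^2/n)_+^{m-1}$ tends to $e^{-v^2/2}$ uniformly on compact sets, and is at most $e^{-v^2/4}$ for $n\ge4$. So the ratio of the two integrals over $[0,y]$ tends to 1 uniformly in $y>0$. Normalising by $g(n,1)=1$ gives the last claim. □

**Proof of Theorem 1.** (a) Each value $j$ of $\min\{k-1,K-k\}$ occurs at most twice, and the corresponding $h_k$ is at least $\max\{1,\varepsilon j/2\}$. This bounds $\alpha$.

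By monotonicity we may assume that the margins equal $\mathbf x'$. Let the allocation $a$ attain $G=G^*(B/\alpha,\mathbf x')$. Fix $t\in(0,1]$, and let $N=N(t)$ be the number of tasks with $g(a_k,x'_k)\ge t$. Let $b_k$ be the least expenditure that gives task $k$ a gain of at least $t$.

The sequence $b_k$ is non-decreasing, so $\sum_{k\le N}b_k\le B/\alpha$. Hence for $k\le N$,

$$b_k\le\frac B{\alpha j},\qquad\text{where } j=N-k+1 .$$

Since $b_k$ is a multiple of $c_k$, RankBudget reaches gain $t$ on task $k$ whenever $j\ge h_k$. Otherwise $j\le h_k-1\le\frac\varepsilon2(M(N)+j)$, so $j\le\varepsilon M(N)$. Thus RankBudget reaches gain $t$ on at least $N-\varepsilon M(N)$ tasks.

Now integrate over $t$. We have $\int_0^1N(t)\,dt=G$, and $M$ is concave, so the total gain is at least $G-\varepsilon M(G)$. This is the claim.

(b) Let $Q_0=K$. While $Q_{j-1}\ge\sqrt K$, form a level of $N_j=\lceil10\varepsilon Q_{j-1}\rceil$ tasks and put $Q_j=Q_{j-1}-N_j$. For large $K$ we have $Q_j\ge(1-11\varepsilon)Q_{j-1}$, so this produces $L=\Omega(\varepsilon^{-1}\ln K)$ levels. The remaining $N_{L+1}$ tasks form level $L+1$. Let $\nu_j=2K^{6(L+2-j)}$, and give the tasks of level $j$ cost $B/(N_j\nu_j)$.

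Suppose $\alpha'\le L/100$. Then the strategy spends at most $B/100$ in expectation on some level $j\le L$. Let all margins be $x=\nu_j^{-1/2}$. By (4) and Jensen's inequality, level $j$ contributes at most $0.1N_j$ to the gain, and the later levels contribute at most $K\sqrt{\alpha'}K^{-3}\le1$. So the gain is at most $K-Q_{j-1}+0.1N_j+1$.

With budget $B$, one can order $\nu_j/2$ responses for each task of level $j$ and $K^2\nu_j$ for each task of the earlier levels. By (4) and (5),

$$G^*(B,x)\ge K-Q_{j-1}-1+0.4N_j .$$

Hence $\Delta^*\le(Q_{j-1}+1)/2$, while $\mathbb E[\Delta]-\Delta^*\ge1.5\varepsilon Q_{j-1}-1$. It follows that $\mathbb E[\Delta]-(1+\varepsilon)\Delta^*\ge\varepsilon\sqrt K-2$, which exceeds $K^{1/3}$ for large $K$. □

**Proof of Theorem 2.** (a) By monotonicity we may assume that all margins equal $x=x_{\min}$. Let $H$ be the gain of LadderBudget, and let $a$ attain $G^*=G^*(B,x)$. We must show that $G^*\le(1+o(1))\rho_KH$. Note that $\ell^4=o(\rho_K)$.

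If $c_1>B$, then $G^*=0$. If $\eta B<c_1\le B$, then $a$ has fewer than $1/\eta$ responses, so $G^*\le x/\eta=\ell^2H$. Assume from now on that $c_1\le\eta B$.

*Entries below $T$.* Fix a power of two $\nu<T$, and suppose that $N\ge1$ tasks have $\nu\le a_k<2\nu$. They contribute at most $Ng(2\nu,x)$ to $G^*$. Ordering $\nu$ responses for each of the $\lfloor\eta N\rfloor$ cheapest tasks costs at most $\eta B$.

If $\eta N\ge1$, step 2 and (4) give $H=\Omega(\eta Ng(2\nu,x))$. If $N<1/\eta$, we use $c_1\le B/\nu$. Step 1 then orders at least $\eta\nu/2$ responses, so $H=\Omega(\sqrt\eta\,g(2\nu,x))$. In both cases the contribution is $O(\eta^{-3/2}H)$. Summing over $\nu$, the entries below $T$ contribute $O(\ell^4H)$.

*Entries of at least $T$.* By Lemma 6, these contribute at most $(1+o(1))\Gamma(x)$. If $\Gamma$ vanishes identically we are done. Otherwise $\sup\Gamma\ge1$, so $\xi_0$ exists. The function $\Gamma$ is a maximum of finitely many non-decreasing concave functions that vanish at 0. So it is continuous and non-decreasing, and $\Gamma(x)/x$ is non-increasing.

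Since $pT\to\infty$, Lemma 6 and the concavity of $\varphi$ give, for each $i$,

$$H\ge(1-o(1))\sum_k\varphi\Big(x\sqrt{pv^i_k}\Big)\ge(1-o(1))\,\Gamma(\xi_i)\min\Big\{1,\frac{x\sqrt p}{\xi_i}\Big\}.\tag{7}$$

If $x\ge\xi_0$, take the last $i$ with $\xi_i\le x$. Then $\Gamma(\xi_i)\ge\Gamma(x)/r$ and $\Gamma(\xi_i)/\xi_i\ge\Gamma(x)/x$. So (7) gives

$$\Gamma(x)\le(1+o(1))\max\{r,p^{-1/2}\}\,H.\tag{8}$$

The loss from the coarse ladder and the loss from sharing the budget thus combine as a maximum, and do not multiply.

If $x<\xi_0$, every allocation in the definition of $\Gamma$ has $\varphi(\xi_0\sqrt{n_k})\le1/\Lambda$ for all $k$. On this range $\varphi$ is linear up to a factor $1+o(1)$. So $\Gamma(x)/x\le(1+o(1))\Gamma(\xi_0)/\xi_0$, and (7) with $i=0$ again gives (8).

Finally, $\ln r\sim\frac12\ln\Lambda$, so $L\sim2\Lambda/\ln\Lambda$ and $\max\{r,p^{-1/2}\}\sim\rho_K$. Adding the two contributions proves (a).

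(b) For this part, let $r=\lceil\sqrt\Lambda\ln\Lambda\rceil$ and $\theta=1/\ln\Lambda$, and let $L$ be the largest integer with $r+\dots+r^L\le K$. Then $L\sim\rho_K^2$. Level $j\le L$ has $r^j$ tasks. The remaining tasks, fewer than $r^{L+1}$, form level $L+1$. Put $\nu_j=r^{4(L+2-j)}$, and give the tasks of level $j$ cost $B/(r^j\nu_j)$. These costs sum to at most $B$.

Any one-round strategy spends at most $B/L$ in expectation on some level $j\le L$. Let all margins be $x=\theta/\sqrt{\nu_j}$. Spending the whole budget on level $j$ shows that

$$G^*\ge r^jg(\nu_j,x)=(1-o(1))\sqrt{2/\pi}\,\theta r^j .$$

We bound the strategy's gain using (4) and Jensen's inequality.

- The earlier levels contribute at most their size, which is at most $2r^{j-1}$.
- Level $j$ contributes at most $\sqrt{2/\pi}\,\theta r^j\sqrt{1/L+1/\nu_j}$.
- A level $i>j$ contributes at most $r^ix\sqrt{\nu_i}=\theta r^{2j-i}$. These terms sum to at most $2r^{j-1}$.

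We have $L=o(\nu_j)$ and $\sqrt L=o(r\theta)$. So the gain is at most $(1+o(1))G^*/\sqrt L$. □

The next lemma handles sequential strategies.

**Lemma 7.** *Fix the margins and let the labels be uniform. Suppose a sequential strategy orders on average $\bar n$ responses for a task of margin $x$, and errs on it with probability $(1-\gamma)/2$, where $\gamma\ge0$. Then*

$$\gamma\le x\min\{\bar n,\sqrt{\bar n}\}\qquad\text{and, if }\bar n>0,\qquad 1-\gamma^2\ge(1-x^2)^{2\bar n}.$$

**Proof.** The case $x=1$ is immediate. Otherwise let $S$ be the number of correct responses to the task minus the number of wrong ones. Given everything observed, the majority is correct with probability $(1+h)/2$, where

$$h=\tanh(|S|\operatorname{artanh}x)\le x|S| .$$

So $\gamma\le\mathbb E[h]\le x\bar n$. Wald's identity gives

$$x\bar n=\mathbb E[S]=\mathbb E[|S|h]\ge\mathbb E[h^2]/x\ge\gamma^2/x .$$

Now let $J(u)=u\operatorname{artanh}u$, which is increasing and convex on $[0,1)$. The same identity gives $J(\gamma)\le\mathbb E[J(h)]=\bar nJ(x)$. Comparing power series shows that $-\frac12\ln(1-u^2)\le J(u)\le-\ln(1-u^2)$, and the second inequality follows. □

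**Proof of Corollary 3.** Let all margins be $x=2d_{\min}$. By Lemma 7, any strategy has gain at most $j+x\sum_{k>j}\sqrt{\bar n_k}$ for every $j$. Since $\sum_kc_k\bar n_k\le B$, the Cauchy–Schwarz inequality bounds the gain by $\Psi$.

We next show that

$$G^*(B,x)\ge\Psi/5.\tag{9}$$

If $\sum_kc_k\le x^2B$, set $y_k=1$ for all $k$, so that $\Psi\le\sum_ky_k$. Otherwise set $y_k=\min\{1,\theta/c_k\}$, with $\theta$ chosen so that $\sum_kc_ky_k^2=x^2B$. Let $j$ count the tasks with $c_k\le\theta$, and let $u=\theta\sum_{k>j}1/c_k$. Then $x^2B\le\theta(j+u)$, so

$$\Psi\le j+\sqrt{u(j+u)}\le\tfrac32(j+u)=\tfrac32\sum_ky_k .$$

By (4), the allocation $\lfloor y_k^2/x^2\rfloor$ has gain at least $y_k/\sqrt3$ on each task with $y_k\ge x$. The allocation with one response per task has gain $x>y_k$ on each of the others. Both are affordable, so $\sum_ky_k\le(\sqrt3+1)G^*$, and (9) follows.

Theorem 2 now bounds $\mathbb E[\Delta]$. The errors of LadderBudget on different tasks are independent, so Hoeffding's inequality gives the high-probability statement. □

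The following lemma is the key to Theorem 4. It says that a guess that is too high does little harm, provided that the tasks in $P$ deliver their predicted gain. In the lemma and the proof after it, $G^*(x)$ means $G^*(B',x)$.

**Lemma 8.** *Let $n$ be the greedy allocation for $\xi$, with $P$ and $A$ as in (2), and let $U(x)=\sum_{k\notin P}g(n_k,x)$. Then:*

*(a) $A+U(\xi)\ge G^*(\xi)-1$;*

*(b) $G^*(x)\le A+(1+5\varepsilon)U(x)+1$ for every $x\le\xi$;*

*(c) $(A+U(\xi))\sum_{k\in P}c_kn_k\le9AB'$.*

**Proof.** Let $\xi\mu$ be the value per price of the first item that did not fit. Define

$$V_k(x)=\max_{\nu\in\{0,1,3,5,\dots\}}\{g(\nu,x)-x\mu c_k\nu\}.$$

Call $x\big(w_i(1-x^2)^i-\mu\cdot\text{price}\big)$ the *surplus* of item $i$. Value per price decreases with $i$. So by (3), $V_k(x)$ is the sum of the positive surpluses of task $k$, and $n_k$ attains $V_k(\xi)$.

The item that did not fit has value at most 1 and price above $B'-\sum_kc_kn_k$. By (3), even counts are never needed. Hence for $x\le\xi$,

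$$G^*(x)\le x\mu B'+\sum_kV_k(x)\le1+\sum_k\big(V_k(x)+x\mu c_kn_k\big).\tag{10}$$

Taking $x=\xi$ gives (a).

We claim that $V_k$ is non-decreasing. If $\nu=2m-1$ is a maximiser at $x$, its last item has non-negative surplus, so $w_{m-1}(1-x^2)^{m-1}\ge\mu c_k$. This bounds $m$ independently of $x$, so $V_k$ is a maximum of finitely many polynomials. By (6), the maximising polynomial is either zero or has derivative

$$(2m-1)\big(w_{m-1}(1-x^2)^{m-1}-\mu c_k\big)\ge0 .$$

This proves the claim. So the $k$-th term on the right of (10) is at most $V_k(\xi)+\xi\mu c_kn_k=g(n_k,\xi)$. We use this bound for $k\in P$.

Now let $k\notin P$ and $m=m_k$. If $m=0$, then $\mu c_k\ge1$, and the $k$-th term is zero. Otherwise item $m$ was not taken, so

$$2\mu c_k\ge w_m(1-\xi^2)^m\ge(1-\varepsilon)w_m.\tag{11}$$

The items that were taken still have non-negative surplus at $x\le\xi$, and these surpluses sum to $g(n_k,x)-x\mu c_kn_k$. By (11), an item $i\ge m$ has surplus at most $\varepsilon xw_m$. Its surplus is not positive if $i\ge6m$, because then $w_i\le w_m/2$. By (3), $g(n_k,x)\ge2(1-\varepsilon)mw_mx\ge mw_mx$. So the $k$-th term is at most $(1+5\varepsilon)g(n_k,x)$, which proves (b).

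For (c), write $B_P=\sum_{k\in P}c_kn_k$. Every item taken has value per price at least $\xi\mu$, so $\xi\mu B_P\le A$. For $k\notin P$ with $m\ge1$, (11) gives $g(n_k,\xi)\le2mw_m\xi\le8\xi\mu c_kn_k$. Thus $U(\xi)\le8\xi\mu B'$, and $(A+U(\xi))B_P\le AB'+8AB'$. □

**Proof of Theorem 4.** The numbers $M_i$ are at least $G_0$. They grow by a factor $1+\varepsilon$ until $G_i$ passes $K/2$, and then shrink by a factor $1-\varepsilon$. Hence

$$\sum_iM_i^{-1/2}=O(\varepsilon^{-1}G_0^{-1/2})=O(\varepsilon^3/\sqrt{C_0}).\tag{12}$$

*Step 1: the budget.* A check of task $k$ costs at most $(2R+3)c_kn_k$. Since $A\le G_i$, we have $s\le M_i$ and $A/(sG_i)\le1/M_i$. By Lemma 8(a) and (c), the expected cost of the checks for candidate $i$ is

$$O(RqAB'/G_i)=O(RB'/\sqrt{M_i}).$$

The algorithm pays at most eight times this amount. By (12), round 1 costs at most $\varepsilon B'$ if $C_0$ is large enough. Round 2 costs at most $B'$.

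*Step 2: what an audit measures.* Write $x=x_{\min}$, and let $H_i$ be the gain of candidate $i$ under the true margins. For $k\in P$, let $g_k$ and $g'_k$ be the true gains of the two majorities in a check. They disagree with probability $(1-g_kg'_k)/2$. Define $Y$ whether or not the checks are ordered. Then $Y$ is Poisson with mean $qD/2$, where

$$D=\sum_{k\in P}(1-g_kg'_k).$$

Put $X_i=D-F$. Since $\sum_{k\in P}g_k\ge|P|-D$,

$$H_i\ge A+U(x)-X_i.\tag{13}$$

If $P$ is empty, (13) holds with $s=X_i=0$, and the conclusions of Steps 3 and 4 are trivial.

By (4), $g(n_k,\xi_i)\ge\varepsilon$ for $k\in P$, so $F\le A/\varepsilon$. Also by (4), $g(n_k,\xi_i)\le\sqrt{2\varepsilon}\le\frac12$ for $k\notin P$. With Lemma 8(a), this gives $F+U(\xi_i)\le\sum_k(1-g(n_k,\xi_i))\le K-G_i+1$. Therefore

$$F\le s/\varepsilon,\qquad\min\{A,F\}\le2s,\qquad U(\xi_i)\le K-G_i+1.\tag{14}$$

*Step 3: a guess $\xi_i\le x$ is accepted with probability at least $3/4$.* The quantity $D$ only increases if all margins are lowered to $\xi_i$. At those margins, (5) gives

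$$1-g'_k\le e^{-R\varepsilon}(1-g_k)\le\varepsilon(1-g_k).$$

Writing $1-g_kg'_k=(1-g_k)+g_k(1-g'_k)$, we obtain

$$D\le F+\varepsilon\min\{A,F\}\le F+2\varepsilon s\le2s/\varepsilon .$$

The variable $2Y/q$ has mean $D$ and variance $2D/q$. By Chebyshev's inequality, it exceeds $F+3\varepsilon s$ with probability at most $4/(\varepsilon^3\sqrt{M_i})\le1/8$. By Markov's inequality, the cost cap is exceeded with probability at most $1/8$.

*Step 4: wrong acceptances cost little.* Suppose $X_i>6\varepsilon s$. Then $D\le X_i/\varepsilon^2$ by (14), and acceptance requires $2Y/q\le D-X_i/2$. The Poisson bound $\Pr(Y\le\mathbb E[Y]-t)\le\exp(-t^2/(2\mathbb E[Y]))$ shows that this has probability at most $\exp(-\varepsilon^2qX_i/16)$. Using $e^{-u}=O(u^{-3})$,

$$X_i\Pr(i\text{ is accepted})=O(\varepsilon^{-6}q^{-3}X_i^{-2})=O(\varepsilon^{-8}sM_i^{-3/2})=O(\varepsilon^{-8}M_i^{-1/2}).$$

By (12), the sum over all such $i$ is $O(\varepsilon^{-8})$.

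*Step 5: the chosen candidate.* Write $G=G^*(x)$. Let $I$ be the largest accepted index, and let $i^*$ be the largest index with $\xi_i\le x$. Each is set to $-1$ if it does not exist, and $H_{-1}=0$. The gain of the algorithm is $\mathbb E[H_I]$.

Consider first an index $i>i^*$, so that $x<\xi_i$ and $G\le G_i$. Lemma 8(b) and $s\le A$ give

$$A+U(x)-6\varepsilon s\ge(1-11\varepsilon)G-1 .$$

Lemma 8(b), (14) and $s\le K-G$ give

$$A+U(x)-6\varepsilon s\ge G-11\varepsilon(K-G)-2 .$$

Together with (13), these yield

$$G-H_i\le11\varepsilon M(G)+2+X_i\mathbf 1\{X_i>6\varepsilon s\}.$$

By Step 4, the event $I>i^*$ contributes $O(\varepsilon M(G)+\varepsilon^{-8})$ to $\mathbb E[G-H_I]$.

Now consider the event $I\le i^*$. If $i^*=-1$, then $G\le2G_0$, and the event contributes at most $2G_0$. Otherwise the definition of the candidates gives $G-G_{i^*}\le\varepsilon M_{i^*}+G_0$, and hence $M_{i^*}\le2(M(G)+G_0)$.

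For $0\le i\le i^*$, Lemma 8(a) gives $H_i\ge G_i-1$. The audits are independent, so Step 3 gives $\Pr(I\le i^*-j)\le4^{-j}$. Also $M_{i^*-j}\le(1-\varepsilon)^{-j}M_{i^*}$. Allowing a further $G_0$ for the case $I=-1$, the event contributes at most

$$\varepsilon M_{i^*}+2G_0+1+\sum_{j=1}^{i^*}4^{-j}\varepsilon M_{i^*-j}=O(\varepsilon M(G)+\varepsilon^{-8}).$$

So the gain is at least $G-O(\varepsilon M(G)+\varepsilon^{-8})$, which is the displayed bound of the theorem.

*Step 6: the remaining claims.* For $x<1$, take $\mu$ and $V_k$ from Lemma 8 with $\xi=x$. Since $V_k\ge0$, (10) gives

$$G^*(B,x)\le x\mu B+\sum_kV_k(x)\le(1+\varepsilon)\big(G^*(B',x)+1\big).$$

The case $x=1$ follows by continuity. This proves the bound on the gain.

For the last claim we may assume $c_1\le B$. Choose $\xi$ with $G^*(B,\xi)=\frac12$, and an allocation $a$ attaining this value. If $x\ge\xi$, then $a$ has gain at least $\frac12$.

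Suppose $x<\xi$. Every affordable count $n$ has $g(n,\xi)\le\frac12<1/\sqrt3$, so (4) gives $g(n,x)/x\le\sqrt3\,g(n,\xi)/\xi$. Thus $G^*(B,x)\le\sqrt3\,x/(2\xi)$, while $a$ has gain at least $x/(2\xi)$ by concavity.

In all cases, $a$ has gain at least $\min\{\frac12,G^*(B,x)/\sqrt3\}$. Now toss a fair coin between $a$ and AuditBudget with a sufficiently small constant $\varepsilon$. Both gains are non-negative. The first is $\Omega(G^*(B,x))$ when $G^*(B,x)$ is below a large constant, and the second is $\Omega(G^*(B,x))$ otherwise. The bound in terms of $\Psi$ then follows from (9). □

**Proof of Proposition 5.** Let the labels be uniform, and assume without loss that the strategy labels by majority. Let $\bar n_k$ and $\gamma_k$ be as in Lemma 7. We construct an allocation of cost at most $14B$ and gain at least $\sum_k\gamma_k$.

If $\bar n_k\ge1$, order $n_k=2\lceil6\bar n_k\rceil-1\le13\bar n_k$ responses. When $\gamma_k\le1/\sqrt3$, Lemma 7 and (4) give $g(n_k,x_k)\ge\gamma_k$. When $\gamma_k>1/\sqrt3$, we use (3), (5) and Lemma 7 to get

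$$1-g(n_k,x_k)\le(1-x_k^2)^{6\bar n_k}\le(1-\gamma_k^2)^3\le\tfrac49(1-\gamma_k^2)\le1-\gamma_k .$$

The tasks with $0<\bar n_k<1$ have $c_k\le B$, and their total gain is at most $\sum x_k\bar n_k$. Order one response for each of them in decreasing order of $x_k/c_k$, until the expenditure first reaches $\sum c_k\bar n_k$, where both sums run over these tasks. This has gain at least $\sum x_k\bar n_k$ and overshoots by at most $B$. The total cost is at most $13B+B$. □
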